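# Silent Groups in the Source Model: Which Patterns Are Possible at SK Capacity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multiterminal source model of Csiszár and Narayan, with finite alphabets, no helpers and no side information at the eavesdropper. Each source determines a family of groups of terminals that can stay silent without lowering the secret key (SK) capacity. We characterize the families that arise. A family is described by its obstructions, the minimal proper subsets of terminals that cannot stay silent. An antichain of non-empty proper subsets is the obstruction hypergraph of some source iff it has at least three connected components, or exactly two, neither of which is an edge. In particular, for $1<k<m$, there is no $m$-terminal source for which any $k$ speakers achieve capacity and no fewer do.

The proof rests on an inequality. If a partition with $p$ cells attains the minimum in the capacity formula, then the rate lost by silencing a group is at most $p$ times the sum of the rates lost by silencing its parts in the separate cells. The factor $p$ is best possible. We also characterize the families that arise at any fixed fraction $0<\rho<1$ of capacity, where no connectivity restriction survives.

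## I. Introduction

In the source model of Csiszár and Narayan [1], $m\ge2$ terminals observe correlated random sequences and talk over a public channel. They aim to agree on a key about which the conversation reveals almost nothing. The best possible key rate is the SK capacity. With two terminals, either one can do all the talking. Mukherjee, Kashyap and Sankarasubramaniam [2] showed that with three or more, capacity may require every terminal to talk, a situation they called *omnivocality*. This happens whenever the singleton partition is the unique minimizer in the partition formula for capacity. They proved the converse for $m=3$ and conjectured it in general.

The conjecture was disproved by Chan et al. [4] and by Zhang, Liang and Lai [5]. Conditions under which one given terminal must talk were developed in [4], [5] and [11]; see the accounts in [6] and [7]. For a given source and a given set of speakers, a theorem of Gohari and Anantharam [3], simplified in [7], yields the best key rate. So one can list, for any one source, the groups that may stay silent.

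These results leave open what such a list can look like. Could it be that any three of four terminals suffice as speakers, but no two do? Could the requirement be just that one of terminals $1,2$ and one of terminals $3,4$ should talk? In secret sharing, every monotone access structure can be realized [9], and one might expect the same here. Our question is therefore: *which families of subsets of terminals occur as the groups that can be silent at SK capacity?* We have not found it in the literature. We answer it completely, and both of the patterns just described turn out to be impossible for four terminals.

Section II fixes notation and recalls the results we use. Section III states the characterization and proves its necessity, through a sharp bound on the rate lost by silencing a group. Section IV constructs sources with prescribed losses and proves sufficiency. Section V returns to omnivocality, and Section VI treats rates below capacity.

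## II. Preliminaries

Let $[m]=\{1,\dots,m\}$, $m\ge2$. Terminal $i$ observes $n$ i.i.d. copies of a finite-valued random variable (rv) $X_i$. We write $X_A=(X_i:i\in A)$ and $A^c=[m]\setminus A$. The terminals exchange public messages interactively, each message being a function of its sender's observations and the earlier messages. All $m$ terminals must recover a key $K$ with vanishing error probability, and the transcript $\mathbf F$ must satisfy $\frac1nI(K;\mathbf F)\to0$.

For non-empty $T\subseteq[m]$, let $C_T$ be the supremum of the key rates $\frac1nH(K)$ achievable when only the terminals in $T$ may send messages. This is the quantity $C([m]\|T)$ of [2]. The SK capacity is $C=C_{[m]}$. For a vector $(R_i)$, write $R(A)=\sum_{i\in A}R_i$.

**Theorem 1** ([3, Theorem 6]; [1] for $T=[m]$). *We have $C_T=H(X_T)-\min R(T)$, the minimum being over all $(R_i:i\in T)$ such that*
$$R(A\cap T)\ge H(X_{A\cap T}\mid X_{A^c})\quad\text{for all }A\subsetneq[m]\text{ with }A\cap T\neq\emptyset .$$

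For a partition $\mathcal Q$ of a set $U\subseteq[m]$ into at least two cells, put
$$\Delta(\mathcal Q)=\frac1{|\mathcal Q|-1}\Big[\sum_{Y\in\mathcal Q}H(X_Y)-H(X_U)\Big].$$
By [8, Theorem 1.1],
$$C=\min_{\mathcal P}\Delta(\mathcal P),\tag{1}$$
where $\mathcal P$ ranges over the partitions of $[m]$ with at least two cells. A partition attaining this minimum is a *minimizer*.

By a *test for $T$* we mean either a partition of $T$ into at least two cells, or a two-cell partition $\{T,\{u\}\}$ with $u\notin T$. The next lemma is the form of Theorem 1 given in [7, Proposition 6.4]. We include the short derivation.

**Lemma 2.** *$C_T$ is the minimum of $\Delta(\mathcal Q)$ over all tests $\mathcal Q$ for $T$.*

*Proof.* For $T=[m]$ this is (1), so let $T\ne[m]$. For non-empty $B\subsetneq T$, the strongest constraint on $R(B)$ in Theorem 1 is $R(B)\ge H(X_B|X_{T\setminus B})$. These constraints are absent if $|T|=1$. Otherwise they are the constraints for the source $X_T$ with all its terminals speaking. By (1), the least $R(T)$ that they allow is $H(X_T)-\min\Delta(\mathcal Q)$, the minimum being over partitions of $T$.

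The remaining constraints reduce to
$$R(T)\ge H(X_T|X_u)=H(X_T)-\Delta(\{T,\{u\}\}),\qquad u\notin T.$$
Raising any $R_i$ preserves feasibility, so $\min R(T)$ is the largest of all these lower bounds. ∎

We use two elementary facts about $\Delta$. First, if a source is assembled from independent parts, each $\Delta(\mathcal Q)$ is the sum of the non-negative contributions of the parts. Second, giving all terminals one more independent rv, of entropy $h$, adds $h$ to every $\Delta(\mathcal Q)$ and hence to every $C_T$.

**Definition 1.** The *loss* of a set $S\subsetneq[m]$ is $L(S)=C-C_{S^c}$. We say that $S$ *can be silent* if $L(S)=0$. An *obstruction* is an inclusion-minimal set $S\subsetneq[m]$ with $L(S)>0$. The family of obstructions is denoted by $\mathcal H(X)$.

By its operational meaning, $L$ is non-decreasing and $L(\emptyset)=0$. Hence a non-empty set of speakers achieves capacity iff it meets every obstruction. Omnivocality is necessary iff $\mathcal H(X)$ consists of all $m$ singletons.

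## III. Groups That Can Be Silent

A *pattern* is a family $\mathcal H$, possibly empty, of non-empty proper subsets of $[m]$, none of which contains another. Its *components* are the connected components of the hypergraph with vertex set $[m]$ and edge set $\mathcal H$. A terminal lying in no member of $\mathcal H$ is a component by itself. A source is *hypergraphical* [8] if each terminal observes a sub-collection of one collection of independent rvs.

Our main result is the following.

**Theorem 3.** *A pattern $\mathcal H$ equals $\mathcal H(X)$ for some source $X_{[m]}$ iff one of the following holds:*

*(a) $\mathcal H$ has at least three components;*

*(b) $\mathcal H$ has exactly two components, and neither is a member of $\mathcal H$.*

*In either case, the source can be taken to be hypergraphical, with $C>0$.*

Before the proof, we give some examples and consequences. For $m=2$, only the empty pattern is allowed, which is the classical fact that either terminal may be the sole speaker. For $m=3$, the allowed patterns are those made of singletons. The pattern $\{\{1,2\},\{3,4\}\}$ is impossible when $m=4$. It becomes possible when $m=5$, even though the fifth terminal is then never needed as a speaker.

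**Corollary 1.** *Let $1<k<m$. If every set of $k$ speakers achieves capacity, then so does some set of $k-1$ speakers.*

*Proof.* Otherwise $\mathcal H(X)$ consists of all sets of size $m-k+1\ge2$, and has only one component. ∎

**Corollary 2.** *Suppose that $A\mapsto H(X_A)$ is invariant under a primitive group of permutations of $[m]$. Then either omnivocality is necessary, or every terminal can achieve capacity as the sole speaker.*

*Proof.* By Lemma 2, the group preserves $\mathcal H(X)$, so it permutes the components. There are at least two components, so primitivity forces them to be singletons. By transitivity, either all singletons are obstructions or none is. ∎

Corollary 2 covers the isentropic sources of [2], and all cyclically symmetric sources on a prime number of terminals.

The "only if" part of Theorem 3 follows from a quantitative statement.

**Theorem 4.** *Let $\mathcal P$ be any minimizer, and let $p=|\mathcal P|$. For every $S\subsetneq[m]$,*
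$$\max_{A\in\mathcal P}L(S\cap A)\ \le\ L(S)\ \le\ p\sum_{A\in\mathcal P}L(S\cap A).\tag{2}$$
*If $p=2$, then each cell $A$ also satisfies*
$$L(A)=\max_{a\in A}L(A\setminus\{a\}).\tag{3}$$
*For every $p\ge2$, there is an example on $p+2$ terminals in which $L(S)>0$ and the upper bound in (2) is attained.*

For the proof, fix an optimal vector $(R_i)$ in Theorem 1 with $T=[m]$, so that $R([m])=H(X_{[m]})-C$. Define $\sigma(\emptyset)=0$ and, for non-empty $Y$,
$$\sigma(Y)=H(X_Y)-C-R(Y)=R(Y^c)-H(X_{Y^c}\mid X_Y).$$
The second expression shows that $\sigma\ge0$ and $\sigma([m])=0$. The first, together with the submodularity of entropy, gives
$$\sigma(Y\cup Y')+\sigma(Y\cap Y')\le\sigma(Y)+\sigma(Y')\quad\text{if }Y\cap Y'\ne\emptyset.\tag{4}$$
For a partition $\mathcal Q$ of $U$ into at least two cells, the rates cancel in
$$\sigma(U)-\sum_{Y\in\mathcal Q}\sigma(Y)=(|\mathcal Q|-1)\,[C-\Delta(\mathcal Q)].\tag{5}$$
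In particular, $\sigma$ vanishes on every cell of a minimizer. The use of submodularity of $H(X_Y)-C$ on intersecting sets is borrowed from the study of minimizers in [4].

**Lemma 5.** *If $\mathcal P$ is a minimizer and $Y\subseteq[m]$ is non-empty, then*
$$\sum_{A\in\mathcal P}\sigma(Y\cap A)\ \le\ \sigma(Y)\ \le\ \sum_{A\in\mathcal P}\sigma(Y\cup A^c).$$

*Proof.* List the cells as $A_1,\dots,A_p$, with $A_1,\dots,A_k$ being those that meet $Y$. Put $Y_0=Y$ and $Y_i=Y_{i-1}\cup A_i$ for $1\le i\le k$. Since $Y_{i-1}\cap A_i=Y\cap A_i\neq\emptyset$ and $\sigma(A_i)=0$, inequality (4) gives
$$\sigma(Y\cap A_i)\le\sigma(Y_{i-1})-\sigma(Y_i).$$
Summing, and using $\sigma(Y_k)\ge0$, proves the left inequality.

Next put $D_0=[m]$ and $D_i=D_{i-1}\cap(Y\cup A_i^c)$ for $1\le i\le p$. Every $D_i$ contains $Y$, and $D_p=Y$. Also $D_{i-1}\supseteq A_i$, so $D_{i-1}\cup(Y\cup A_i^c)=[m]$. Thus (4) gives
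$$\sigma(D_i)\le\sigma(D_{i-1})+\sigma(Y\cup A_i^c).$$
Summing proves the right inequality. ∎

*Proof of Theorem 4.* The lower bound in (2) is monotonicity. For the upper bound, let $T=S^c$ and $L_A=L(S\cap A)$. When only $S\cap A$ is silent, the speakers are $T\cup A^c$.

We first claim that if $\mathcal Q'$ is a partition of $T\cap A$ into $k$ cells, with $k=0$ when $T\cap A=\emptyset$, then
$$\sigma(T\cup A^c)-\sum_{Y\in\mathcal Q'}\sigma(Y)\le(k+p-2)\,L_A.\tag{6}$$
Adjoin to $\mathcal Q'$ the other $p-1$ cells of $\mathcal P$, on which $\sigma$ vanishes. The result is a partition of $T\cup A^c$ into $k+p-1$ cells. If it has at least two cells, it is a test for $T\cup A^c$, and (6) follows from Lemma 2 and (5). Otherwise $k=0$ and $p=2$, so $T\cup A^c$ is a cell of $\mathcal P$ and both sides of (6) vanish. This proves the claim. Taking $k\le1$, we get in particular
$$\sigma(T\cup A^c)-\sigma(T\cap A)\le(p-1)L_A.\tag{7}$$

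By Lemma 2, it suffices to show that $C-\Delta(\mathcal Q)\le p\sum_AL_A$ for each test $\mathcal Q$ for $T$.

*Case I: $\mathcal Q$ is a partition of $T$ into $q\ge2$ cells.* Apply the right inequality of Lemma 5 to $T$, and the left one to each $Y\in\mathcal Q$. The non-empty sets $Y\cap A$ partition $T\cap A$ into at most $q$ cells. Hence, by (5) and (6),
$$(q-1)[C-\Delta(\mathcal Q)]\le\sum_{A\in\mathcal P}\Big[\sigma(T\cup A^c)-\sum_{Y\in\mathcal Q}\sigma(Y\cap A)\Big]\le(q+p-2)\sum_{A\in\mathcal P}L_A .$$
Since $q+p-2\le p(q-1)$, the required bound follows.

*Case II: $\mathcal Q=\{T,\{u\}\}$ with $u\in S$.* Let $B$ be the cell of $\mathcal P$ containing $u$. By (5) and Lemma 5,
$$C-\Delta(\mathcal Q)\le\sum_{A\in\mathcal P}\big[\sigma(T\cup\{u\}\cup A^c)-\sigma(T\cap A)\big]-\sigma(\{u\}).$$
For $A\ne B$, we have $T\cup\{u\}\cup A^c=T\cup A^c$. For $A=B$, the partition $\{T\cup B^c,\{u\}\}$ is a test for $T\cup B^c$, so
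$$\sigma(T\cup\{u\}\cup B^c)-\sigma(\{u\})\le\sigma(T\cup B^c)+L_B.$$
With (7), these facts give $C-\Delta(\mathcal Q)\le L_B+(p-1)\sum_AL_A$. This completes the proof of (2).

For (3), let $\mathcal P=\{A,B\}$, so that $L(A)=C-C_B$. If a test $\mathcal Q$ for $B$ is a partition of $B$, then $C-\Delta(\mathcal Q)\le0$ by (5), because $\sigma(B)=0$. Any other test has the form $\mathcal Q=\{B,\{a\}\}$ with $a\in A$. This is also a test for $B\cup\{a\}$, so $C-\Delta(\mathcal Q)\le L(A\setminus\{a\})$. Hence "$\le$" holds in (3), and "$\ge$" is monotonicity.

It remains to give the example. Let $m=p+2$, let $r>p$ be a prime, and take logarithms to base $r$. With $\alpha,\beta$ independent and uniform on $\mathbb F_r$, set
$$X_i=\alpha+i\beta\quad(1\le i\le m-1),\qquad X_m=(\alpha,\beta).$$
Any two of $X_1,\dots,X_{m-1}$ are independent and together determine $X_m$. The partition
$$\mathcal P=\{\{1,2,m\},\{3\},\dots,\{m-1\}\}$$
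has $p$ cells and $\Delta(\mathcal P)=1$. Also $C_{\{m\}}=1$ by Lemma 2. So $C=1$, $\mathcal P$ is a minimizer, and every set avoiding $m$ has loss zero.

Among the tests for $\{1,\dots,m-1\}$, the partition into singletons has $\Delta=(p-1)/p$. Every other test has a cell of entropy $2$, and so has $\Delta\ge1$. Thus $L(\{m\})=1/p$. For $S=\{3,\dots,m\}$, it follows that $\sum_AL(S\cap A)=1/p$. On the other hand, $L(S)=1$, because $X_1$ and $X_2$ are independent. ∎

*Proof of the "only if" part of Theorem 3.* Fix a minimizer $\mathcal P$. Suppose that an obstruction $S$ meets two of its cells. Then every $S\cap A$ is a proper subset of $S$, and so has loss zero. By (2), $L(S)=0$, a contradiction.

Thus each obstruction lies within a cell, and each cell is a union of components of $\mathcal H(X)$. So there are at least two components. If there are exactly two, they are the cells of $\mathcal P$, and (3) shows that neither is a minimal set of positive loss. ∎

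## IV. Sources with Prescribed Losses

Apart from (3), Theorem 4 places no restriction on the losses within a cell. We now show that there is none besides monotonicity.

**Theorem 6.** *Let $\mathcal P$ be a partition of $[m]$ into $p\ge2$ cells. For each $A\in\mathcal P$, let $\lambda_A:2^A\to\mathbb R$ be non-decreasing, with $\lambda_A(\emptyset)=0$. There is a source with the following properties.*

*(a) $\mathcal P$ is a minimizer. It is the unique minimizer if $p=2$, or if $\lambda_A(A)>0$ for all $A$.*

*(b) $L(S)=\sum_{A\in\mathcal P}\lambda_A(S\cap A)$ whenever $S^c$ meets at least two cells of $\mathcal P$.*

The building block is a layered form of the secret sharing scheme of Ito, Saito and Nishizeki [9]. Its proof is in Appendix A.

**Lemma 7.** *Let $\lambda:2^A\to\mathbb R$ be non-decreasing, with $\lambda(\emptyset)=0$. There are finite-valued rvs $W$ and $(V_a:a\in A)$ such that*
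$$I(V_{A\setminus S};W)=\lambda(A)-\lambda(S)\quad\text{for all }S\subseteq A.$$

*Proof of Theorem 6.* Put $c=\sum_A\lambda_A(A)$, and choose an integer $M>(m-1)c$. The source consists of the following mutually independent parts.

- For each cell $A$, there are $M$ uniform bits seen by every terminal of $A$.
- For each ordered pair $(A,B)$ of distinct cells, there is a *link*, which is a copy of the rvs of Lemma 7 for $\lambda_A$. Each $a\in A$ sees $V_a$, and every terminal of $B$ sees $W$.

Let $\mathcal Q$ be a partition of a set $U\subseteq[m]$ into at least two cells. If $\mathcal Q$ separates two terminals from the same cell of $\mathcal P$, then the bits of that cell alone give
$$\Delta(\mathcal Q)\ge M/(m-1)>c.\tag{8}$$

Suppose instead that each non-empty set $U\cap A$, $A\in\mathcal P$, lies within a cell of $\mathcal Q$. The bits of the cells then contribute nothing. The link $(A,B)$ contributes
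$$w_A=\lambda_A(A)-\lambda_A(A\setminus U)\ \ge 0$$
to $(|\mathcal Q|-1)\Delta(\mathcal Q)$ if $U\cap A$ and $U\cap B$ are non-empty and lie in different cells of $\mathcal Q$. Otherwise it contributes nothing. For each $A$ meeting $U$, there are at least $|\mathcal Q|-1$ such cells $B$. For each $A$ missing $U$, we have $w_A=0$. Therefore
$$\Delta(\mathcal Q)\ \ge\ \sum_{A\in\mathcal P}w_A\ =\ c-\sum_{A\in\mathcal P}\lambda_A(A\setminus U),\tag{9}$$
with equality when the cells of $\mathcal Q$ are exactly the non-empty sets $U\cap A$.

Taking $U=[m]$ in (8) and (9) shows that $C=c$ and that $\mathcal P$ is a minimizer. By (8), any other minimizer $\mathcal Q$ is a coarsening of $\mathcal P$, which is impossible if $p=2$. In general, some cell of such a $\mathcal Q$ contains two cells of $\mathcal P$. For $A$ outside that cell, at least $|\mathcal Q|$ links $(A,B)$ contribute, so (9) is strict if $\lambda_A(A)>0$. This proves (a).

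Now let $T=S^c$. Every test for $T$ partitions a set $U\supseteq T$, and then $A\setminus U\subseteq S\cap A$. By (8), (9) and Lemma 2,
$$C_T\ge c-\sum_{A\in\mathcal P}\lambda_A(S\cap A).$$
If $T$ meets at least two cells, the non-empty sets $T\cap A$ form a test that attains this bound. This proves (b). ∎

**Corollary 3.** *Fix a partition $\mathcal P$ of $[m]$ with $p\ge2$ cells. Functions $\lambda_A:2^A\to\mathbb R$, $A\in\mathcal P$, are the restrictions of the loss function of some source having $\mathcal P$ as a minimizer iff they are non-decreasing, vanish at $\emptyset$ and, when $p=2$, satisfy $\lambda_A(A)=\max_{a\in A}\lambda_A(A\setminus\{a\})$.*

*Proof.* Necessity follows from the monotonicity of $L$ and (3). For sufficiency, Theorem 6(b) gives $L(S)=\lambda_A(S)$ for every $S\subseteq A$, except when $p=2$ and $S=A$. That case follows from (3). ∎

Thus the possible losses within cells are known exactly. By (2), they determine every other loss to within a factor of $p^2$.

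*Proof of the "if" part of Theorem 3.* Let $\mathcal P$ be the partition of $[m]$ into the components of $\mathcal H$. For $S\subseteq A\in\mathcal P$, let $\lambda_A(S)$ be the number of members of $\mathcal H$ contained in $S$.

For this function, Lemma 7 has a simple realization. Take an independent uniform bit for each member $E\subseteq A$ of $\mathcal H$, show it to the terminals of $E$, and let $W$ be the list of all these bits. With this choice, the source in the proof of Theorem 6 is hypergraphical. Add one more bit seen by everyone. This makes $C>0$, and changes neither $L$ nor the minimizers.

We claim that a subset $S$ of a cell $A$ has $L(S)>0$ iff it contains a member of $\mathcal H$. This follows from Theorem 6(b), unless $p=2$ and $S=A$. In that case, (3) shows that $L(A)>0$ iff some member of $\mathcal H$ is a proper subset of $A$. Since $A\notin\mathcal H$, the claim holds here too.

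Every obstruction lies within a cell of the minimizer $\mathcal P$, as shown in Section III. Hence $\mathcal H(X)=\mathcal H$. ∎

## V. Omnivocality

Let $\mathcal P_u=\{\{u\},[m]\setminus\{u\}\}$. If $\mathcal P_u$ is a minimizer, then (3) gives $L(\{u\})=0$. The counterexamples in [4], [5] show that omnivocality can be necessary without the singleton partition being the unique minimizer. Theorem 6 shows how far this goes.

**Corollary 4.** *A partition $\mathcal P$ of $[m]$ with at least two cells is the unique minimizer of some source requiring omnivocality iff it is not one of the $\mathcal P_u$.*

*Proof.* Necessity was just noted. Conversely, apply Theorem 6 with $\lambda_A(S)=|S|$. Each set $[m]\setminus\{u\}$ meets at least two cells, so $L(\{u\})=1$ for all $u$. ∎

The three-terminal theorem of [2] can be read as saying that omnivocality is necessary iff no $\mathcal P_u$ is a minimizer. In this form, it extends to almost all sources on any number of terminals. The statement below is close in kind to the single-terminal conditions of [4], [5], [11]. We record it to show that richer patterns require conditional independences in the source.

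**Proposition 8.** *Let $m\ge3$, and suppose that $I(X_u;X_v\mid X_{[m]\setminus\{u,v\}})>0$ for all $u\ne v$. Then $\{u\}$ can be silent iff $\mathcal P_u$ is a minimizer, and this holds for at most one $u$.*

*Proof.* The "if" part was noted above. Suppose that $L(\{u\})=0$, and put $T=[m]\setminus\{u\}$. Let $A$ be the cell containing $u$ in an arbitrary minimizer. By (7), $\sigma(T)\le\sigma(A\setminus\{u\})$. If $|A|\ge2$, then $\sigma(A)=\sigma([m])=0$ gives, for any $v\notin A$,
$$\sigma(T)-\sigma(A\setminus\{u\})=I(X_u;X_{A^c}\mid X_{A\setminus\{u\}})\ge I(X_u;X_v\mid X_{[m]\setminus\{u,v\}})>0,$$
a contradiction. So $\{u\}$ is a cell of every minimizer, and $\sigma(T)=\sigma(\{u\})=0$. By (5), $\mathcal P_u$ is a minimizer.

If a second terminal $v$ could be silent, $\{v\}$ would be a cell of $\mathcal P_u$. This is impossible for $m\ge3$. ∎

For fixed alphabets of size at least two, each of the excluded conditional independences is a non-trivial polynomial condition on the joint distribution. The hypothesis of Proposition 8 therefore holds outside a closed set of measure zero.

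## VI. Below Capacity

Fix $0<\rho<1$. Let $\mathcal H_\rho(X)$ be the family of minimal sets $S\subsetneq[m]$ with $C_{S^c}<\rho C$. The connectivity restriction of Theorem 3 now disappears, however close $\rho$ is to $1$.

**Theorem 9.** *Let $0<\rho<1$. A pattern $\mathcal H$ equals $\mathcal H_\rho(X)$ for some source iff it has no member of size $m-1$.*

*Proof.* Suppose that $C_{\{i\}}<\rho C$. By Lemma 2, $I(X_i;X_j)<\rho C$ for some $j\ne i$, and then $C_{\{i,j\}}<\rho C$ as well. So $[m]\setminus\{i\}$ is never a member of $\mathcal H_\rho(X)$.

Conversely, let $\mathcal T$ be the family of non-empty sets that meet every member of $\mathcal H$. It contains $[m]$ and is closed under taking supersets. For each $U\in\mathcal T$ with $|U|\ge2$, independently draw a uniform even-weight vector in $\mathbb F_2^U$, and give its $i$th coordinate to terminal $i$. Any proper subset of the coordinates of such a vector consists of independent uniform bits.

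Let $T\in\mathcal T$. Each test $\mathcal Q$ for $T$ partitions some $U\in\mathcal T$ with $|U|\ge2$. The vector drawn for $U$ contributes $1/(|\mathcal Q|-1)$ to $\Delta(\mathcal Q)$. Hence $C_T\ge1/(m-1)$.

Let $T\notin\mathcal T$ be non-empty. If $|T|\ge2$, then $T$ contains no member of $\mathcal T$, so the rvs $X_i$, $i\in T$, are independent and $C_T=0$. If $T=\{i\}$, some $E\in\mathcal H$ misses $i$. As $|E|\le m-2$, it also misses some $j\ne i$. Then $\{i,j\}\notin\mathcal T$, so $I(X_i;X_j)=0$, and again $C_T=0$.

Let $C_0>0$ be the capacity of this source. Choose $h\ge0$ such that
$$0<\rho C_0-(1-\rho)h\le\frac1{m-1},$$
and give all terminals a further independent rv of entropy $h$. The new capacity $C=C_0+h$ satisfies $h<\rho C\le h+\frac1{m-1}$. Every $C_T$ has increased by $h$, so $C_T\ge\rho C$ iff $T\in\mathcal T$. That is, $\mathcal H_\rho(X)=\mathcal H$. ∎

Two cases are not covered here. Our constructions go beyond the pairwise independent network model of [10], and we have not characterized the patterns that occur within that model. Also, Theorem 4 relies on the partition formula (1), whose analogue can fail in the presence of helpers [12]. We do not know which patterns occur then.

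## Appendix A

We prove Lemma 7. Let $0=t_0<t_1<\dots<t_k=\lambda(A)$ be the values taken by $\lambda$. If $k=0$, take all the rvs to be constant. Otherwise, carry out the following construction independently for $j=1,\dots,k$.

Let $\mathcal E_j$ be the family of minimal sets $E\subseteq A$ with $\lambda(E)\ge t_j$. It is a non-empty family of non-empty sets. Choose an rv $W_j$ of entropy $t_j-t_{j-1}$ with values in a finite cyclic group $G_j$. Given $W_j$, draw $(\xi_{j,E}:E\in\mathcal E_j)$ uniformly among the vectors over $G_j$ whose entries sum to $W_j$. The whole vector determines $W_j$, while any proper sub-collection of its entries is independent of $W_j$.

Let $W=(W_1,\dots,W_k)$, and let $V_a$ consist of all $\xi_{j,E}$ with $a\in E$. The terminals in $A\setminus S$ together hold all entries of the $j$th vector iff no $E\in\mathcal E_j$ is contained in $S$. By monotonicity, this happens iff $\lambda(S)<t_j$. Since the layers are independent,
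$$I(V_{A\setminus S};W)=\sum_{j:\ t_j>\lambda(S)}(t_j-t_{j-1})=\lambda(A)-\lambda(S).$$
This proves the lemma. ∎
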